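# Adam Must Go Home, and Stay There, to Obtain Convergent Last-Iterate Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex losses over a bounded domain, the privacy loss of the last iterate of noisy SGD stops growing after a burn-in period. Altschuler and Talwar proved this and asked whether similar guarantees hold with adaptive stepsizes. We show that they do not hold for Adam or RMSProp. For any fixed hyper-parameters, there are smooth convex problems of polylogarithmic dimension and diameter on which the last iterate reveals a record after $\tilde O(N^2)$ steps, where $N$ is the sample size. Up to logarithms, this is when publishing every iterate would reveal it.

We then repair the method with the idea behind HomeAdam, which is to return to SGD from time to time. If each return lasts $D^2/(\eta\sigma)^2$ steps, the privacy loss converges, whatever the adaptive steps do in between. Here $D$ is the diameter, $\eta$ the learning rate and $\sigma$ the noise level. We prove that this length is necessary up to a polylogarithmic factor.

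## 1 Introduction

Models are commonly trained under differential privacy (DP) by adding Gaussian noise to stochastic gradients (Bassily et al., 2014; Abadi et al., 2016). The usual analysis composes over all $T$ steps, so its bound grows with $T$ even if only the final model is published.

Feldman et al. (2018) showed that hiding the iterates of noisy SGD amplifies privacy on smooth convex losses. Chourasia et al. (2021) and Ye and Shokri (2022) then obtained bounds independent of $T$ under strong convexity. Altschuler and Talwar (2022) replaced strong convexity by a bounded domain. For $G$-Lipschitz losses and a wide range of parameters, they proved $(\varepsilon,\delta)$-DP with
$$\varepsilon\lesssim\frac{G}{N\sigma}\sqrt{\min\Big\{T,\frac{DN}{G\eta}\Big\}\log\frac1\delta}.\tag{1}$$
Bok et al. (2024) sharpened this analysis. Asoodeh and Diaz (2023) treated nonconvex losses, with an exponential dependence on the diameter. In the other direction, Annamalai (2024) and Steinke et al. (2025) built nonconvex examples in which hiding the iterates gains nothing.

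All of these results use stepsizes fixed in advance. In their concluding discussion, Altschuler and Talwar asked whether similar guarantees hold for adaptive stepsizes, where earlier iterates influence later steps. The central case is Adam (Kingma and Ba, 2015), whose private variants are still accounted for by composition (e.g., Tasnim et al., 2026). A positive answer looks plausible, because heavily noised Adam behaves much like noisy SGD (Tang et al., 2024).

Our starting point is HomeAdam (Huang et al., 2026). To improve stability, it takes a non-adaptive step, or *goes home*, whenever the second moment is below a threshold. That work does not study privacy. We borrow its switching rule and its description of optimizers by a stepsize function. Our contributions are the following.

1. We answer the question negatively for Adam, RMSProp and a general class of stepsize functions. The lower bound matches composition up to logarithms.
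2. We introduce StayHomeAdam, which ends every period of $P$ steps with $J$ steps at home. For $J\ge D^2/(\eta\sigma)^2$ its privacy loss converges. In the high-privacy regime it attains the plateau of (1) with a small fraction of forced home steps.
3. We prove that stays shorter by a polylogarithmic factor do not suffice.
4. We show that during its stays StayHomeAdam has the usual accuracy guarantee of noisy SGD.

**Table 1.** Worst-case total variation between the outputs on adjacent datasets, for smooth convex losses with $G,\sigma,\eta$ and the batch size fixed.

| Algorithm | Reference | Total variation | Adaptive |
|---|---|---|---|
| Any optimizer using noisy gradients | Composition | $O(\sqrt T/N)$ | ✓ |
| Noisy SGD | Altschuler and Talwar (2022) | $O(\sqrt{D/N})$ | |
| Noisy Adam, $D=\operatorname{polylog}T$ | Theorem 4.3 | $\ge1-\tilde O(N^2/T)$ | ✓ |
| StayHomeAdam, $J\ge D^2/(\eta\sigma)^2$ | Theorem 4.6 | $O(P\log N/N)$ | ✓ |
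| StayHomeAdam, $P/2=J\le D^2/\operatorname{polylog}T$ | Theorem 4.8 | $\ge1-\tilde O(JN^2/T)$ | ✓ |

### Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\Pi$ for the projection onto $\mathcal K$, and $\mathrm{TV}$ for total variation distance. Products and functions of vectors are taken coordinate by coordinate. The notation $\tilde O$ hides powers of $\log T$.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. Given $S=(z_1,\dots,z_N)$, we minimize $F_S(\theta)=\frac1N\sum_if(\theta;z_i)$ over $\mathcal K$. The algorithms access $S$ only through the queries
$$g_t=\frac1b\sum_{i\in B_t}\nabla f(\theta_{t-1};z_i)+\sigma Z_t.\tag{2}$$
Here $B_t$ is a uniform subset of $b$ indices, $Z_t$ is a standard Gaussian vector, and all of these are independent. The point $\theta_0$ does not depend on $S$.

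### 2.2 Differential Privacy

Two datasets are *adjacent* if they differ in one record.

**Definition 2.1.** An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all adjacent $S,S'$ and all events $E$.

We say that *$W$ queries are $(\varepsilon,\delta)$-DP* if this holds for the answers to any $W$ adaptively chosen queries (2).

### 2.3 Shifting the Noise

**Lemma 2.2.** Let $c_t$ be a function of $B_1,\dots,B_t$ and $Z_1,\dots,Z_{t-1}$, with $\sum_t\|c_t\|^2\le\chi$. Then the sequences $(B_t,Z_t+c_t)_t$ and $(B_t,Z_t)_t$ are at total variation distance at most $\sqrt\chi/2$.

This is the discrete Girsanov bound. The original noises can be recovered successively from the shifted ones, so the chain rule bounds the KL divergence by $\chi/2$. Pinsker's inequality gives the claim.

## 3 Our StayHomeAdam Algorithm

Algorithm 1 is noisy Adam with a stepsize function $R$. Standard Adam has $R(v)=1/(\sqrt v+\varepsilon_0)$ with $\varepsilon_0>0$. Setting $\beta_1=0$ gives bias-corrected RMSProp.

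> **Algorithm 1: Noisy Adam**
>
> **Input:** $\eta>0$, $\beta_1,\beta_2\in[0,1)$, $R$, $\theta_0$. Set $m=v=0$.
>
> For $t=1,\dots,T$:
> 1. Query $g_t$. Set $m\leftarrow\beta_1m+(1-\beta_1)g_t$ and $v\leftarrow\beta_2v+(1-\beta_2)g_t^2$.
> 2. Set $\hat m=m/(1-\beta_1^t)$ and $\hat v=v/(1-\beta_2^t)$.
> 3. Set $\theta_t=\Pi(\theta_{t-1}-\eta R(\hat v)\hat m)$.
>
> **Output:** $\theta_T$.

Algorithm 2 adds the threshold test of HomeAdam, with three changes. The last $J$ steps of every period are forced to be at home. The moments are cleared between periods. The home step has no momentum.

> **Algorithm 2: StayHomeAdam**
>
> **Input:** as above, with $\tau\ge0$ and integers $P\ge J\ge1$.
>
> For $t=1,\dots,T$, with $i=1+((t-1)\bmod P)$:
> 1. If $i=1$, set $m=v=0$.
> 2. Query $g_t$ and update $m,v$ as above. Set $\hat m=m/(1-\beta_1^i)$ and $\hat v=v/(1-\beta_2^i)$.
> 3. If $i\le P-J$ and $\min_j\hat v_j\ge\tau$, set $\theta_t=\Pi(\theta_{t-1}-\eta R(\hat v)\hat m)$.
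> 4. Otherwise set $\theta_t=\Pi(\theta_{t-1}-\eta g_t)$.
>
> **Output:** $\theta_T$.

We call the last $J$ steps of a period a *stay*. The schedule does not depend on $T$, and the output may come from an adaptive step.

## 4 Privacy Analysis

The proofs for this section are in Appendices A and B. We use two assumptions.

**Assumption 4.1.** Each $f(\cdot;z)$ is twice continuously differentiable on $\mathcal K$, with $\|\nabla f\|\le G$ and $0\preceq\nabla^2f\preceq LI$.

**Assumption 4.2.** The function $R:[0,\infty)\to(0,\infty)$ is continuous, non-increasing and tends to zero. Outside a finite set of break points, $x\mapsto R(x^2)$ has bounded continuous first and second derivatives.

Assumption 4.2 holds for Adam and for the square-root-free choice $R(v)=1/(v+\varepsilon_0)$. It also holds for $R(v)=\min\{1,1/(v+\varepsilon_0)\}$ with $\varepsilon_0<1$. This last choice is the element-wise HomeAdam of Huang et al. (2026) with threshold $1-\varepsilon_0$.

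### 4.1 Privacy Loss of Noisy Adam

**Theorem 4.3.** Fix $G,L,\sigma,\eta>0$, a batch size $b$, parameters $\beta_1,\beta_2\in[0,1)$, and $R$ satisfying Assumption 4.2. There is a constant $C$ with the following property. Let $T\ge C$, and let $N\ge\log^CT$ be a multiple of 4. Then there are a problem satisfying Assumption 4.1 with $d\le C\log T$ and $D\le\log^CT$, a point $\theta_0$, and adjacent datasets $S,S'$ on which Algorithm 1 has
$$\mathrm{TV}\big(\theta_T(S),\theta_T(S')\big)\ge1-\frac{N^2\log^CT}{T}.$$

**Remark 4.4.** An $(\varepsilon,\delta)$-DP algorithm has $1-\mathrm{TV}\ge(1-\delta)e^{-\varepsilon}$. At $T=N^3$, Adam therefore needs $\varepsilon\ge(1-o(1))\log N$ for every $\delta\le1/2$. On the same problem, the right side of (1) is $\tilde O(\sqrt{\log(1/\delta)/N})$. Thus no bound of the form $\operatorname{poly}(D,d)/N^c$ with $c>0$ holds uniformly in $T$. The time $N^2$ is optimal up to logarithms, since composition gives $\mathrm{TV}=O(\sqrt T/N)$.

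The failure does not come from large steps or weak noise. The theorem allows $\eta R(0)L$ and $G/\sigma$ to be arbitrarily small.

The proof turns Adam into a clock. A record with a large gradient in some coordinate inflates the second moment there, so Adam responds to it less. This bias is known (Reddi et al., 2018), and Dereich and Jentzen (2024) describe it by an averaged vector field. We use it to drive the iterate along a curve of exponential length, at a speed that depends on the data. One record changes the final position by about $T/N$. The main work is to show that the position fluctuates by only about $\sqrt T$, over a horizon far longer than an ODE approximation controls.

### 4.2 Privacy Loss of Our StayHomeAdam Algorithm

**Lemma 4.5.** Let Assumption 4.1 hold, with $\eta\le2/L$ and $J\ge D^2/(\eta\sigma)^2$. Two stays on the same dataset, started at any two points, end at total variation distance at most $1/2$.

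This is the mixing bound of Altschuler and Talwar (2023). We combine it with composition, in the spirit of amplification by mixing (Balle et al., 2019).

**Theorem 4.6.** Let the conditions of Lemma 4.5 hold, and let $n\ge1$ be an integer. If $(n+1)P$ queries are $(\varepsilon,\delta)$-DP, then Algorithm 2 is $(\varepsilon,\delta+2^{-n})$-DP for every $T$. In particular:

(a) For every batch size, it is $(0,(n+1)Pb/N+2^{-n})$-DP.

(b) For $b=N$ and $\delta\le1/2$, it is $(\varepsilon,\delta)$-DP with
$$\varepsilon=O\Big(\frac{G\sqrt P}{N\sigma}\log\frac1\delta\Big),$$
whenever the expression in parentheses is at most 1.

The same holds if the first $P-J$ steps follow any rule that uses only the starting point and the queries of the current period.

**Remark 4.7.** Let $\varepsilon_*=\sqrt{GD\log(1/\delta)/(N\eta\sigma^2)}$ be the plateau in (1). Suppose that $\varepsilon_*\le1/2$ and $D\ge\eta\sigma$, and take $J=\lceil D^2/(\eta\sigma)^2\rceil$. Part (b) gives $\varepsilon=O(\varepsilon_*^2)$ for $P=2J$, and $\varepsilon=O(\varepsilon_*)$ for $P=\lfloor J/\varepsilon_*^2\rfloor$. So forcing a fraction of about $\varepsilon_*^2$ of the steps to be at home recovers the guarantee of noisy SGD. For mini-batches, any subsampling accountant can be inserted in the theorem.

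The next result shows that neither clearing the moments nor spending half of the time at home is enough. The length of each stay matters.

**Theorem 4.8.** In the setting of Theorem 4.3, run Algorithm 2 with $\tau=0$, $P=2J$ and any $J\ge1$. With $C$ independent of $J$, there are a problem satisfying Assumption 4.1 with $d\le C\log T$ and $D\le\sqrt J\log^CT$, a point $\theta_0$, and adjacent $S,S'$ such that
$$\mathrm{TV}\big(\theta_T(S),\theta_T(S')\big)\ge1-\frac{JN^2\log^CT}{T}.$$

**Remark 4.9.** For fixed $\eta$ and $\sigma$, stays of length $O(D^2)$ suffice by Theorem 4.6. Stays of length $D^2/\log^{2C}T$ fail by Theorem 4.8.

## 5 Convergence Analysis

The standard analysis of projected SGD applies during each stay. Appendix C gives the proof.

**Theorem 5.1.** Let Assumption 4.1 hold and let a stay start from $\theta_{t_0}$. For $1\le j\le J$ and any $\theta\in\mathcal K$ determined by time $t_0$,
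$$\frac1j\sum_{i=0}^{j-1}\mathbb E[F_S(\theta_{t_0+i})-F_S(\theta)]\le\frac{\mathbb E\|\theta_{t_0}-\theta\|^2}{2\eta j}+\frac{\eta(G^2+d\sigma^2)}2.$$

**Remark 5.2.** For $j=J\ge D^2/(\eta\sigma)^2$, the average excess loss over a stay is at most $\eta(G^2+(d+1)\sigma^2)/2$. Taking $\theta=\theta_{t_0}$ shows that, on average, every initial part of a stay keeps the earlier progress up to the noise floor of SGD. A restart from $\theta_0$ would lose this progress. We make no accuracy claim for the adaptive steps themselves.

## 6 Conclusion

The convergent privacy bound of noisy SGD does not extend to Adam, even on smooth convex losses with small steps and large noise. Going home restores it, and the required length of a stay is quadratic in the diameter up to logarithms.

Our lower bounds use a fixed batch size and have a large exponent $C$. They do not cover full batches, AdaGrad, AMSGrad or discontinuous stepsize functions. Our upper bound clears the moments between periods, and we do not know whether this is needed.

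## A Privacy Analysis of Noisy Adam and of Short Stays

We prove Theorems 4.3 and 4.8 together. For Algorithm 1, read $J=1$ in the bounds.

### A.1 Parameters

Let
$$k=\lceil\log_2T\rceil,\quad d=2k,\quad H=k^2,\quad a=\frac G{2\sqrt k},\quad\gamma=k^{-13},\quad\zeta=k^{-C_1}.$$
Divide time into *blocks* of $\ell$ steps. For Algorithm 1 take $\ell=\zeta^{-50}$. For Algorithm 2 take the least multiple of $P$ that is at least $\zeta^{-50}$. Put $\rho=1/(\zeta\sqrt\ell)$ and $h=\zeta^7/\sqrt\ell$. Then
$$h\rho\ell=\zeta^6,\quad h\sqrt\ell=\zeta^7,\quad\rho^2\ell=\zeta^{-2},\quad\rho\le\zeta^{24},\quad h\le\zeta^{32}.\tag{3}$$

Constants may depend on $G,L,\sigma,\eta,b,\beta_1,\beta_2,R$. In this appendix, $\tilde O(x)$ denotes a quantity of norm at most $k^{C_0}x$, where $C_0$ does not depend on $C_1$. We choose the integer $C_1$ large compared with these finitely many exponents, and then take $k$ large.

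A quantity is *negligible* if it is $O(e^{-ck^2})$ for some $c>0$. It remains negligible when multiplied by a fixed power of $T$.

For large $C$ we have $N\ge\max\{\zeta^{-6},8b\}$. We may also assume $T\ge\ell/\zeta$, since otherwise the claimed bound is negative.

### A.2 The Mean Response of Adam

Call $R(\hat v)\hat m$ the *direction* of an adaptive step, and $g_t$ the direction of a home step. Consider a run started at a block boundary with $\|m\|_\infty\le k$ and $\|v\|_\infty\le k^2$, whose gradients satisfy $\|g_t\|_\infty\le k$. Its directions are $\tilde O(1)$. After the first $H$ steps, each coordinate of the direction equals $\Psi_t(g_t,\dots,g_{t-H+1})$ up to a negligible error, where $\Psi_t$ is defined as follows.

At a home step, $\Psi_t$ returns its first argument. At an adaptive step,
$$\Psi_t(x_0,\dots,x_{H-1})=\Big(\sum_j\alpha_jx_j\Big)R\Big(\sum_j\omega_jx_j^2\Big).$$
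For Algorithm 1, $\alpha_j=(1-\beta_1)\beta_1^j$ and $\omega_j=(1-\beta_2)\beta_2^j$. At step $i$ of a period of Algorithm 2, these weights are divided by $1-\beta_1^i$ and $1-\beta_2^i$, and vanish for $j\ge i$. In both cases each family sums to at most 1, with $\alpha_0\ge1-\beta_1$ and $\omega_0\ge1-\beta_2$. The sequence $\Psi_t$ has period $\ell$. We abbreviate the value on the current window by $\Psi_t(g)$.

A record is a triple $z=(\xi,\varsigma,u)\in\{\pm1\}^2\times\{1,2\}$. Its *offset* $o_z\in\mathbb R^{2k}$ is $\varsigma a(\mathbf 0,\mathbf 1)$ if $\xi=1$, and $\varsigma a(\mathbf 1,\mathbf 0)$ if $\xi=-1$.

Fix a list of $N$ pairs $(\xi,\varsigma)$ in which each pair occurs $N/4$ times and $\xi$ alternates. For $0\le q\le N$, the dataset $S_q$ gives $u=2$ to the first $q$ records and $u=1$ to the rest. Thus $S_q$ and $S_{q+1}$ are adjacent. Write $\bar u=1+q/N$ and
$$\bar g_t=\frac1b\sum_{i\in B_t}o_{z_i}+\sigma Z_t,\qquad\lambda_{t,\xi}=\frac1b\sum_{i\in B_t:\,\xi_i=\xi}u_i.$$
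The pairs $(\bar g_t,\lambda_t)$ are i.i.d., and we extend them to negative times. The law of $\bar g_t$ is symmetric and does not depend on $q$. In each coordinate define
$$A_{t,\xi}=\sum_{j<H}\partial_j\Psi_t(\bar g)\,\lambda_{t-j,\xi}.$$

**Lemma A.1.** There are $w=\Theta(1)$ and $w'=\Omega(1/k)$, independent of $q$, such that the average of $\mathbb EA_{t,\xi}$ over a block is $\frac{\bar u}2(w\pm\xi w')+O(1/N)$. The plus sign applies to the first $k$ coordinates and the minus sign to the others.

*Proof.* Fix a coordinate, an adaptive step and a lag $j$. The part $\sum_{i\ne j}\alpha_ix_i\,\partial_j[R(\cdot)]$ of $\partial_j\Psi_t$ contributes zero to the mean, by the symmetry and independence of the other entries.

Condition on $v=\sum_{i\ne j}\omega_ix_i^2$ and on the batch at lag $j$. Let $\mu\in[-a,a]$ be the mean offset of that batch. The remaining part of $\partial_j\Psi_t$ has conditional mean $\alpha_j\psi'(\mu)$, where
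$$\psi(\mu)=\mathbb E\big[(\mu+\sigma Z)R(v+\omega_j(\mu+\sigma Z)^2)\big].$$
The function $\psi$ is odd. Differentiating the Gaussian density shows that its first five derivatives are $O(1)$ on $[-G,G]$, uniformly in $v$ and $\omega_j$. It also gives
$$\psi'(0)=\mathbb E[Z^2R(v+\omega_j\sigma^2Z^2)]>0,$$
$$\sigma^2\psi'''(0)=\mathbb E[(Z^4-3Z^2)R(v+\omega_j\sigma^2Z^2)]=\operatorname{Cov}\big(Q,R(v+\omega_j\sigma^2Q)\big)\le0,$$
where $Q$ is chi-squared with three degrees of freedom.

For $j=0$ the covariance is strictly negative, because $R$ is positive, non-increasing and tends to zero. Both expressions are continuous in $(v,\omega_0)$. Hence they are bounded away from zero for $v\le2(\sigma^2+G^2)$ and $\omega_0\in[1-\beta_2,1]$. This bound on $v$ holds with probability at least $1/2$, by Markov's inequality.

Let $W_0$ be the sum over $j$ of the means of $\alpha_j\psi'(\mu)$, given that the batch contains a specified record with offset 0 in this coordinate. Define $W_1$ in the same way for offset $\pm a$. The sign does not matter, since $\psi'$ is even.

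The offsets sum to zero. Expanding the square therefore shows that the conditional mean of $\mu^2$ is larger in the second case by
$$\frac{a^2}{b^2}\Big(1-\frac{3(b-1)}{N-1}+\frac{2(b-1)(b-2)}{(N-1)(N-2)}\Big)=\frac{a^2(N-b)(N-2b)}{b^2(N-1)(N-2)}\ge\frac{a^2}{2b^2}.$$
Since $\psi'(\mu)=\psi'(0)+\frac12\psi'''(0)\mu^2+O(a^4)$, we obtain $W_0,W_1=\Theta(1)$ and $W_0-W_1\ge ca^2-O(a^4)=\Omega(1/k)$.

At a home step set $W_0=W_1=1$. Let $w$ and $w'$ be the block averages of $(W_0+W_1)/2$ and $(W_0-W_1)/2$. At least half of the steps are adaptive, so they have the stated sizes. Finally, each record lies in the batch with probability $b/N$, and $\frac1N\sum_{i:\xi_i=\xi}u_i=\bar u/2+O(1/N)$. Summing over the records of class $\xi$ proves the lemma. ∎

### A.3 The Convex Losses

Take a Hamiltonian cycle along the edges of $[0,1]^k$, such as the Gray code. Round every corner by the same smooth convex planar arc, within distance $1/4$ of the vertex. This gives a closed unit-speed curve $\Gamma\subset[0,1]^k$ of length $\Lambda\in[2^{k-1},2^k]$. The middle half of each edge remains straight. We call the edge midpoints *marks*.

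All corners are congruent, and edges without a common vertex are at distance at least 1. Hence there is an absolute constant $c_0>0$ such that each $s$ within distance $c_0$ of $\Gamma$ has a unique nearest point $\Gamma(\Phi(s))$. We call $\Phi(s)\in\mathbb R/\Lambda\mathbb Z$ the *phase*, and put $\nu(s)=s-\Gamma(\Phi(s))$. The implicit function theorem gives
$$\nu\perp\Gamma'(\Phi),\qquad\nabla\Phi=\frac{\Gamma'(\Phi)}{1-\langle\Gamma''(\Phi),\nu\rangle}.\tag{4}$$
After decreasing $c_0$, the first two derivatives of $\Phi$ and $\nu$ are bounded by absolute constants.

For $\|\nu(s)\|\le c_0/2$ define
$$V(s)=\Gamma'(\Phi(s))-k^2\nu(s),$$
and extend $V$ to $\mathbb R^k$ with a fixed smooth cutoff in $\|\nu\|^2$. Put
$$U(s)=\frac{V(s)+w\sqrt\gamma\,s}{w'}.$$
On $\|s\|\le2\sqrt k$, the map $U$ and its first two derivatives are $O(k^3)$. We write $\nabla U$ for its Jacobian.

For $X=(s,r)\in\mathbb R^k\times\mathbb R^k$ let $X^\sharp=(s+r,s-r)$. We use the coordinates $\theta=(\eta/h)X^\sharp$, so that a step subtracts $h$ times its direction from $X^\sharp$. Define
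$$\mathcal K=\{\theta:\|s\|\le2\sqrt k,\ \|r\|\le\gamma\},$$
$$\varphi_\xi(X)=\frac12\|r\|^2-\xi\gamma\langle r,U(s)\rangle+\frac{\gamma^{3/2}}2\|s\|^2,\qquad f(\theta;z)=\langle o_z,\theta\rangle+\frac{2u\eta\rho}h\varphi_\xi(X).$$

On $\mathcal K$, the Hessian of $\varphi_\xi$ has $rr$-block $I$, mixed block $O(\gamma k^3)$, and $ss$-block $\gamma^{3/2}I+O(\gamma^2k^3)$. Its Schur complement is at least $(\gamma^{3/2}-O(\gamma^2k^6))I\succ0$, so $f$ is convex. Moreover,
$$\nabla f=o_z+u\rho(\nabla\varphi_\xi)^\sharp,\qquad\|\nabla f\|\le G/2+\tilde O(\rho),\qquad\nabla^2f=\tilde O(\rho h).$$
Thus Assumption 4.1 holds. The diameter is $O(\sqrt k/h)\le\sqrt J\log^CT$.

The queries take the form
$$g_t=\bar g_t+\rho\sum_\xi\lambda_{t,\xi}\nabla\varphi_\xi(X_{t-1})^\sharp.\tag{5}$$
For two vectors $y_\xi=(y^s_\xi,y^r_\xi)$, indexed by $\xi=\pm1$, define
$$\mathcal L(y)=\frac12\sum_\xi\big(wy^s_\xi+\xi w'y^r_\xi,\ \ wy^r_\xi+\xi w'y^s_\xi\big).$$
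We have $\nabla_s\varphi_\xi=\gamma^{3/2}s-\xi\gamma\nabla U^\top r$ and $\nabla_r\varphi_\xi=r-\xi\gamma U$. Therefore
$$-\mathcal L(\nabla\varphi(X))=\big(\gamma V(s),\,-M(s)r\big),\qquad M=wI-w'\gamma\nabla U^\top=wI+O(\gamma k^2).\tag{6}$$
The next subsection shows that (6) is the drift of the algorithm.

### A.4 Following the Curve

For a given coordinate, call an adaptive step *exceptional* if $(\sum_j\omega_j\bar g_{t-j}^2)^{1/2}$ is within $\sqrt\rho$ of zero or of a break point. Given the earlier entries, this confines $\bar g_t^2$ to finitely many intervals of length $O(\sqrt\rho)$. Since $\bar g_t$ has bounded density, the probability is $O(\rho^{1/4})=O(\zeta^6)$.

Call a run *good* if the following hold in every coordinate and every block meeting its first $T^2$ steps.

- **(G1)** All window entries satisfy $|\bar g_t|\le k/2$.
- **(G2)** All partial sums of $\Psi_t(\bar g)$ in the block are $\tilde O(\sqrt\ell)$.
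- **(G3)** The block average of $A_{t,\xi}$ is $\frac{\bar u}2(w\pm\xi w')+\tilde O(\zeta^6)$.
- **(G4)** There are $\tilde O(\zeta^6\ell)$ exceptional steps.

A run is good except with negligible probability. Indeed, (G1) is a Gaussian tail bound. For the other conditions, set a summand to zero when its window violates (G1). This changes its mean negligibly and makes it $\tilde O(1)$. Split each sum into $H$ sums of independent terms, and apply Hoeffding's inequality at $k\sqrt\ell$ times the bound on a term. The means are zero in (G2) by symmetry, and are given by Lemma A.1 in (G3). A union bound completes the argument.

**Lemma A.2.** Assume (G1), (G3) and (G4). Let $E>0$ and $y_\xi=\tilde O(E)$. Suppose that, on a block and the preceding $H$ steps, $p_t,p'_t=\tilde O(\rho)$ and
$$p'_t-p_t=\rho\sum_\xi\lambda_{t,\xi}y_\xi^\sharp+\tilde O(\rho\zeta^6E).$$
Then the displacement of $X$ over the block under the directions $\Psi_t(\bar g+p')$, minus that under $\Psi_t(\bar g+p)$, is
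$$-\bar u\zeta^6\mathcal L(y)+\tilde O(\zeta^{12}E).$$

*Proof.* Integrate $\nabla\Psi_t$ along the segment from $\bar g+p$ to $\bar g+p'$. This gradient is always $\tilde O(1)$.

At a step that is not exceptional, the Hessian of $\Psi_t$ is $\tilde O(\rho^{-1/2})$ within distance $\tilde O(\rho)$ of $\bar g$. So the gradient on the segment equals $\nabla\Psi_t(\bar g)+\tilde O(\sqrt\rho)$. By (G4) and (3), replacing it by $\nabla\Psi_t(\bar g)$ at all steps changes the displacement by $\tilde O(h\rho\ell\,\zeta^6E)=\tilde O(\zeta^{12}E)$. The error term in $p'-p$ contributes the same order.

The remaining change of $X^\sharp$ is $-h\rho\sum_t\sum_\xi A_{t,\xi}y_\xi^\sharp$. By (G3), up to the same error, its two halves are
$$-\frac{\bar u\zeta^6}2\sum_\xi(w\pm\xi w')(y^s_\xi\pm y^r_\xi).$$
Their half-sum and half-difference give the claim. ∎

In the first block of a run we omit the first $H$ steps when using this lemma. This adds an error $\tilde O(h)$.

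Call a state at a block boundary *regular* if $\|\nu(s)\|\le\gamma^2$, $\|r\|\le\gamma^2$, $\|m\|_\infty\le k$ and $\|v\|_\infty\le k^2$.

**Lemma A.3.** During the first $T^2$ steps of a good run from a regular state, the projection is never active, $X$ moves by $\tilde O(\zeta^6)$ within each block, and every block ends in a regular state. Each block advances the phase by an amount in $[0.9,1.1]\,\bar u\gamma\zeta^6$.

*Proof.* Consider a block with a regular start. By (5) and (G1), $\|g_t\|_\infty\le k$, so the moment bounds persist.

The direction is $\Psi_t(\bar g)+\tilde O(\rho)$. By (G2) and (3), every partial displacement is $\tilde O(h\sqrt\ell+h\rho\ell)=\tilde O(\zeta^6)$. By induction on the step, the projection is therefore inactive.

Apply Lemma A.2 with $p=0$, $p'=g-\bar g$, $E=1$, and $y=\nabla\varphi(X)$ evaluated at the start of the block. Put $\vartheta=\bar u\zeta^6$. By (G2) and (6), the block ends at
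$$s^+=s+\vartheta\gamma V(s)+\tilde O(\zeta^7),\qquad r^+=r-\vartheta M(s)r+\tilde O(\zeta^7).$$
Comparing $s^+$ with $\Gamma(\Phi(s)+\vartheta\gamma)$ gives
$$\|\nu(s^+)\|\le(1-\vartheta\gamma k^2)\gamma^2+\tilde O(\zeta^7)\le\gamma^2.$$
Likewise $\|r^+\|\le(1-\vartheta w/2)\gamma^2+\tilde O(\zeta^7)\le\gamma^2$. By (4), the phase advances by $\vartheta\gamma(1+O(\gamma^2))+\tilde O(\zeta^7)$. ∎

### A.5 Coupling Two Runs up to a Time Shift

Lemma A.3 determines the speed only to within ten percent, while one record changes it by about $1/N$ in relative terms. We close this gap by showing that a run forgets everything except its phase. The argument uses asymptotic coupling (Hairer, 2002), with a control that acts only along the curve.

Let $Y_t\in[0,\Lambda)$ be the phase after $t$ steps of a run, with $Y_t=0$ if the phase is undefined.

**Lemma A.4.** Consider two runs on the same $S_q$, started from regular states whose phases lie in $[1,T/8]$ and differ by at most 1. Then $|\mathbb EY_t-\mathbb EY'_t|=O(k^2)$ for all $t\le T$.

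*Proof.* We couple the runs in rounds. Each run retains its own law, so both are good except with negligible probability.

*Step 1: alignment.* Choose the first mark ahead of both runs. Run each separately until the first block boundary at which it has passed this mark. The two runs may use different numbers of blocks.

Let $e$ be the direction of the straight piece at the mark. Write $\Delta=X'-X$ and $\Delta^\parallel=\langle e,s'-s\rangle$. Let $\Delta^\perp$ be the part of $s'-s$ orthogonal to $e$, and let $\Delta^r=r'-r$. Lemma A.3 gives
$$\Delta^\parallel=\tilde O(\zeta^6),\qquad\|\Delta\|\le\gamma^{3/2}.$$

*Step 2: a controlled run.* Continue for $n_0=\lfloor1/(20\gamma\zeta^6)\rfloor$ blocks. Temporarily replace the second run by a controlled run, which uses the batches of the first run and the noises $Z_t+c_t$, where
$$c_t=\frac\rho\sigma(\lambda_{t,1}+\lambda_{t,-1})\,(\Delta^\parallel_{t-1}e,\,0)^\sharp.$$
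The control is switched off if $\sum_t\|c_t\|^2$ would exceed 1. We analyze the run without this rule, and then check that the rule is not triggered when the first run is good.

The first run advances by at most $0.12$, so it stays next to the straight piece. There $V$ is affine with Jacobian $-k^2(I-ee^\top)$, the matrix $M$ is constant, and $\varphi_\xi$ is quadratic. While $\|\Delta\|\le3\gamma^{3/2}$, the controlled run lies in the same region and its projection is inactive. The two queries then differ by $\rho\sum_\xi\lambda_{t,\xi}y_\xi(\Delta_{t-1})^\sharp$, where
$$y_\xi(\Delta)=\nabla^2\varphi_\xi\,\Delta+(\Delta^\parallel e,0)$$
is a fixed linear map of norm $\tilde O(1)$. By (6),
$$\mathcal L(y(\Delta))=\big(w\Delta^\parallel e+\gamma k^2\Delta^\perp,\ M\Delta^r\big).\tag{7}$$
The symmetric part of this linear map is at least $\gamma k^2I$.

Choose a negligible $\iota>0$ such that the errors from replacing directions by $\Psi_t$ total at most $\zeta^{12}\iota$ per block. Put
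$$E_n=\gamma^{3/2}(1-\gamma k^2\zeta^6/2)^n+\iota.$$
We claim that the difference after $n$ blocks satisfies $\|\Delta^{(n)}\|\le E_n$.

Suppose this holds up to $n$. Apart from the window error, one step changes $\Delta$ by $\tilde O(h\rho)$ times the largest $\|\Delta\|$ in its window. Induction on the step shows that $\Delta$ stays within $\tilde O(\zeta^6E_n)$ of $\Delta^{(n)}$, on the next block and on the preceding $H$ steps. Lemma A.2 then gives
$$\Delta^{(n+1)}=\Delta^{(n)}-\bar u\zeta^6\mathcal L(y(\Delta^{(n)}))+\tilde O(\zeta^{12}E_n).\tag{8}$$
For $n=0$, the extra error $\tilde O(h)$ is absorbed because $h\le\zeta^{32}$. By (7) and (8),
$$\|\Delta^{(n+1)}\|\le\big(1-\gamma k^2\zeta^6+\tilde O(\zeta^{12})\big)E_n\le E_{n+1},$$
which proves the claim.

The final bound $E_{n_0}$ is negligible. Hence the queries in the last block are negligibly apart, and so are the final moments.

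*Step 3: the cost of the control.* The component of (8) along $e$ is
$$\Delta^{\parallel(n+1)}=(1-\bar uw\zeta^6)\Delta^{\parallel(n)}+\tilde O(\zeta^{12}).$$
Together with Step 1, this gives $\Delta^\parallel_t=\tilde O(\zeta^6)$ throughout. By (3),
$$\sum_t\|c_t\|^2=\tilde O(n_0\,\ell\rho^2\,\zeta^{12})=\tilde O(\zeta^4)<1.$$
So the control is not switched off on a good run.

Lemma 2.2 applies with $\chi=1$. We can therefore generate the true second run so that it equals the controlled run with probability at least $1/2$. Thus, with conditional probability at least $1/3$, the round ends with the two true runs negligibly apart in $(\theta,m,v)$. Call this a success. After a failure, begin a new round at the next mark.

*Step 4: staying together.* Except with negligible probability, one of the first $k^2$ rounds succeeds. At that point the runs have made $t_1,t_2=O(k^2\ell/(\gamma\zeta^6))$ steps.

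From then on, couple their queries maximally at each step. The two query laws are at distance at most $L\|\theta-\theta'\|/(2\sigma)$. While the queries agree, the moments remain negligibly apart. The bias corrections are also negligibly apart: in Algorithm 1 both counters exceed $H$, and in Algorithm 2 the periods are aligned. Hence $\|\theta-\theta'\|$ grows negligibly per step. A union bound shows that the queries agree for $T$ further steps, except with negligible probability.

On this event $|Y_{t_1+t}-Y'_{t_2+t}|\le1$. Lemma A.3 shows that no phase wraps around, and that $|Y_t-Y_{t_1+t}|$ and $|Y'_t-Y'_{t_2+t}|$ are $O(k^2)$. Thus $|Y_t-Y'_t|=O(k^2)$. The excluded events contribute negligibly to the expectations, since $\Lambda\le2T$. ∎

### A.6 Proof of Theorems 4.3 and 4.8

Start at $s=\Gamma(1)$ and $r=0$, which is a regular state. Write $\mathbb E_q$ and $\operatorname{Var}_q$ for the mean and variance on $S_q$.

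*Variance.* Consider the Doob martingale of $Y_T$, revealing one block at a time. Its value after a block is a function of the current state. The second moment of an increment is half the mean squared difference between the values after two conditionally independent copies of that block.

By Lemma A.3, the two resulting states satisfy the conditions of Lemma A.4, except with negligible probability. Each increment therefore has second moment $O(k^4)$. A final incomplete block contributes $O(1)$, again by Lemma A.3. Hence
$$\operatorname{Var}_q(Y_T)=O(k^4T/\ell)\quad\text{for every }q.\tag{9}$$

*Means.* We have $\bar u=1$ on $S_0$ and $\bar u=2$ on $S_N$. Lemma A.3 and $T\ge\ell/\zeta$ give
$$\mathbb E_NY_T-\mathbb E_0Y_T\ge(1.8-1.1)\gamma\zeta^6\lfloor T/\ell\rfloor-\tilde O(\zeta^6)\ge\frac{\gamma\zeta^6T}{2\ell}.$$
So some $q$ satisfies
$$\mathbb E_{q+1}Y_T-\mathbb E_qY_T\ge\frac{\gamma\zeta^6T}{2\ell N}.\tag{10}$$

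*The test.* The phase $Y_T$ is a function of $\theta_T$ alone. Compare it with the midpoint of the two means in (10). By (9) and Chebyshev's inequality, the two error probabilities sum to
$$O\Big(\frac{k^4\ell N^2}{\gamma^2\zeta^{12}T}\Big)\le\frac{JN^2\log^CT}T,$$
where we used $\ell\le2J+\zeta^{-50}$. Taking $S=S_q$ and $S'=S_{q+1}$ proves both theorems. ∎

## B Privacy Analysis of Our StayHomeAdam Algorithm

**Proof of Lemma 4.5.** For each batch, let $\mathcal A_t(\theta)=\theta-\frac\eta b\sum_{i\in B_t}\nabla f(\theta;z_i)$. This map is nonexpansive on $\mathcal K$, since its Jacobian has norm at most 1.

Drive the first stay by $(B_t,Z_t)$ and the second by $(B_t,Z_t+c_t)$. Let $\eta\sigma c_t$ be the vector $\mathcal A_t(\theta'_{t-1})-\mathcal A_t(\theta_{t-1})$, shortened to length $D/J$ if it is longer. The projection is nonexpansive, so
$$\|\theta'_t-\theta_t\|\le\max\{0,\ \|\theta'_{t-1}-\theta_{t-1}\|-D/J\}.$$
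The two stays therefore end at the same point. Also $\sum_t\|c_t\|^2\le D^2/(\eta^2\sigma^2J)\le1$. By Lemma 2.2, removing the shift changes the law of the second endpoint by at most $1/2$ in total variation. ∎

**Proof of Theorem 4.6.** If $T\le(n+1)P$, the output is a post-processing of at most $(n+1)P$ queries.

Otherwise put $t_0=(\lfloor T/P\rfloor-n)P$. For adjacent $S,S'$, let $\tilde\theta_T$ be the output of a hybrid run that uses $S'$ up to time $t_0$ and $S$ afterwards.

The moments are cleared between periods, so the iterates at period boundaries form a Markov chain. Every period ends with a stay. By Lemma 4.5, any two rows of the transition kernel on $S$ are within $1/2$ in total variation, so each period halves total variation distance. The hybrid and the run on $S$ share $n$ complete periods after $t_0$, followed by the same final steps. Hence
$$\mathrm{TV}(\theta_T(S),\tilde\theta_T)\le2^{-n}.$$

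The hybrid and the run on $S'$ have the same law at time $t_0$, and then make fewer than $(n+1)P$ queries. Conditioning on $\theta_{t_0}$ gives, for every event $E$,
$$\Pr[\theta_T(S)\in E]\le\Pr[\tilde\theta_T\in E]+2^{-n}\le e^\varepsilon\Pr[\theta_T(S')\in E]+\delta+2^{-n}.$$
This argument did not use the form of the first $P-J$ steps.

For (a), the differing record appears in one of $W$ batches with probability at most $Wb/N$. So $W$ queries are $(0,Wb/N)$-DP.

For (b), each query is a Gaussian mechanism of sensitivity $2G/N$. By Bun and Steinke (2016), $W$ such queries are $(x+2\sqrt{x\log(2/\delta)},\ \delta/2)$-DP, where $x=2WG^2/(N\sigma)^2$. Take $n=\lceil\log_2(2/\delta)\rceil$ and $W=(n+1)P$. ∎

## C Convergence Analysis of Our StayHomeAdam Algorithm

**Proof of Theorem 5.1.** At a home step,
$$\|\theta_t-\theta\|^2\le\|\theta_{t-1}-\theta\|^2-2\eta\langle g_t,\theta_{t-1}-\theta\rangle+\eta^2\|g_t\|^2.$$
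Given the past, $g_t$ has mean $\nabla F_S(\theta_{t-1})$ and second moment at most $G^2+d\sigma^2$. Convexity gives $\langle\nabla F_S(\theta_{t-1}),\theta_{t-1}-\theta\rangle\ge F_S(\theta_{t-1})-F_S(\theta)$. Take expectations, sum over $t=t_0+1,\dots,t_0+j$, and divide by $2\eta j$. ∎
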